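# Efficient Temporal-Difference Calibration under a Rollout Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest asymptotic risk with which a correctly specified black-box simulator can be calibrated from $T$ transitions of a target system and $\rho T$ noisy rollouts, over all estimators and all adaptive query designs. The optimal constant is the value of a convex program, in which Chamberlain's criterion for the instrument is penalized by the instrument's discounted total variation along the chain. A derivative-free algorithm attains this value on any state space, without smoothness in the state or a global stability condition. It also gives confidence intervals at no further rollout cost. The value can be strictly larger than the bound given by regular parametric submodels. Suppose the state has dimension $p$, and the simulator and the transition density have Hölder exponents $\alpha\le\beta$. The classical bound is attainable when $\alpha+\beta>p/2$. When $\alpha+\beta<p/2$ it is unattainable unless the two constants coincide, and the total-variation constant is exact when $2\alpha+\beta<p/2$. The rate is $T^{-1/2}$ throughout, while the two constants can differ by a factor of the order of the effective horizon.

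## 1 Introduction

Calibrating a simulator to a deployed system consumes two resources: transitions of the system and rollouts of the simulator. Zeng, Wen, Chen, Zhang and Zhou (2026) formulate this task through temporal-difference (TD) residuals, with the simulator accessible only through noisy value queries. They compare three finite-difference designs and ask how queries and replication should be chosen under a simulation budget.

For a correctly specified simulator, their Theorem 3 gives root-$T$ inference when the number of rollouts per transition grows polynomially. Their Remark 3 identifies three losses relative to the bound of Chamberlain (1987), caused by the instrument, the random directions and the query noise. Efficient instruments and adaptive replication are left open, and no lower bound over query designs is given. Which of these losses are unavoidable? Where should a fixed budget of rollouts be spent?

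The instrument and the design must be chosen together. By stationarity, an instrument $W$ needs the simulator only at successor states, with weight $W(s')-\gamma W(s)$. The rollout cost of $W$ is therefore the mean absolute value of this difference. Classical efficiency theory suggests a further saving, obtained by averaging the weight over the predecessors of $s'$. We show that this saving is available only with enough smoothness. Our contributions are as follows.

- First, we give one algorithm whose risk is at most the total-variation constant $\mathcal V_1$ defined in (2), locally uniformly and on any state space. Its pilot stage uses a vanishing fraction of both budgets, so the missing gradient has no first-order cost.

- Second, we prove that no estimator and no adaptive design improves on $\mathcal V_1$ when $2\alpha+\beta<p/2$. Regular parametric submodels give only a smaller constant $\mathcal V_\infty$. Our proof hides a correlation between the simulator and the dynamics at a scale that the transitions do not resolve.

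- Third, we show that $\alpha+\beta=p/2$ is the threshold for attaining $\mathcal V_\infty$. For simulators that are merely continuous in the state, this determines the minimax constant for every $\beta\ne p/2$.

- Finally, we exhibit a chain on which the rollout costs of the usual TD residual, of our algorithm and of the smooth regime have orders $(1-\gamma)^{-2}$, $(1-\gamma)^{-1}$ and $1$.

Three lines of work are closest to ours. The first concerns optimal instruments (Chamberlain, 1987; Newey, 1990) and the variance added by simulating moments (McFadden, 1989; Pakes and Pollard, 1989). We also use the information carried by equal marginals, as in Peng and Schick (2005).

The second is optimal design. Our allocation rule is that of Neyman (1934), estimated from a pilot as in Hahn, Hirano and Karlan (2011). One limit of our bound is the criterion of Elfving (1952). Armstrong (2022) uses least favorable submodels to bound the efficiency of arbitrary adaptive designs, and our lower bound $\mathcal V_\infty$ is of that kind. Here that method does not give the minimax constant in general.

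The third concerns unattainable information bounds (Ritov and Bickel, 1990; Robins and Ritov, 1997). The threshold $p/2$ and the device of perturbing two functions by the same random bumps appear in Robins et al. (2009). Below their threshold the root-$T$ rate is lost, whereas here it survives and we identify the constant that replaces the information bound. Mou, Pananjady and Wainwright (2020) use the rarity of repeated states to bound approximation factors for linear TD. In our setting the procedure may query any state repeatedly, which requires a different argument.

Section 2 defines the problem and the constants. Section 3 presents the algorithm, Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Calibration under a Rollout Budget

Let $\mathcal S$ be a standard Borel space, with nested finite partitions $\mathcal P_1,\mathcal P_2,\dots$ that generate its $\sigma$-field. Fix a policy and a discount factor $\gamma\in[0,1)$. A model $M=(Q,V)$ consists of the law $Q$ of a transition $Z=(s,r,s')$ and the simulator value function $V(s;\theta)$. Both are unknown. We write $|\cdot|$ for the Euclidean norm.

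**Assumption 1 (Transitions).** $Z_1,\dots,Z_T$ are i.i.d. with law $Q$. The reward is bounded, and $s$ and $s'$ have a common law $\mu$.

Let $Pg(s)=\mathbb E[g(s')\mid s]$, and let $P^*$ be its adjoint in $L_2(\mu)$. Both are contractions, so $I-\gamma P$ and $I-\gamma P^*$ are invertible.

**Assumption 2 (Simulator).** The set $\Theta\subset\mathbb R^d$ is compact and convex. The function $V$ is twice continuously differentiable in $\theta$, and $V$, $\nabla_\theta V$ and $\nabla_\theta^2V$ are bounded. For an interior point $\theta^*$, the residual $\delta^*=r+\gamma V(s';\theta^*)-V(s;\theta^*)$ satisfies $\mathbb E[\delta^*\mid s]=0$. No other parameter gives the same function $\mu$-a.e. With $\dot V=\nabla_\theta V(\cdot;\theta^*)$, we have $\Sigma_\nabla=\mathbb E[\dot V\dot V^\top]\succ0$.

**Assumption 3 (Rollouts).** A query at $(y,\theta)$ costs one rollout and returns $V(y;\theta)+\sigma(y)\xi$. The variables $\xi$ are i.i.d., sub-Gaussian and independent of the past, with mean zero and variance one. The function $\sigma$ is bounded above and away from zero.

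A *procedure* sees all $T$ transitions and makes at most $\rho T$ queries, where $\rho>0$ is fixed. It may place each query anywhere in $\mathcal S\times\Theta$, using all earlier answers and external randomness. It then estimates $\psi=A\theta^*$, where $A\neq0$ is a given $k\times d$ matrix. Taking $A=I_d$ targets the whole parameter.

For an instrument $W\in L_2(\mu;\mathbb R^k)$, put
$$w=W(s')-\gamma W(s),\qquad h=(I-\gamma P^*)W,$$
so that $h(s')=\mathbb E[w\mid s']$. Equality of the marginals gives, for $g\in L_2(\mu)$,
$$\mathbb E[W\,(I-\gamma P)g]=\mathbb E[w\,g(s')]=\mathbb E[hg].\tag{1}$$
Let $D=(I-\gamma P)\dot V$. For $m\in\{1,2,\dots,\infty\}$, define
$$\Lambda_m(W)=\tfrac1m\,\mathbb E[\sigma(s')|w|]+\big(1-\tfrac1m\big)\,\mathbb E[\sigma|h|],$$
$$\mathcal V_m=\inf\Big\{\mathbb E\big|W(s)\delta^*+f(s')-f(s)\big|^2+\frac{\Lambda_m(W)^2}{\rho}\;:\;\mathbb E[WD^\top]=A\Big\},\tag{2}$$
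where $W$ and $f$ range over $L_2(\mu;\mathbb R^k)$.

The first term is the variance due to transitions, and $f$ is a control variate supplied by stationarity. The second term is the variance due to rollouts. We call $\Lambda_1(W)$ the *discounted total variation* of $W$, by analogy with the penalty of Rudin, Osher and Fatemi (1992).

**Proposition 1 (Ordering).** For every finite $m$,
$$0<\mathcal V_\infty\le\mathcal V_m\le\mathcal V_1<\infty,\qquad \mathcal V_m-\mathcal V_\infty\ge(\mathcal V_1-\mathcal V_\infty)/m^2 .$$

**Remark 1 (Relation to Chamberlain's bound).** Suppose $v(s)=\operatorname{Var}(\delta^*\mid s)$ is bounded away from zero, and let $\Sigma_{\rm eff}=\mathbb E[DD^\top/v]^{-1}$. Taking $W=A\Sigma_{\rm eff}D/v$ and $f=0$ gives $\mathcal V_1\le\operatorname{tr}(A\Sigma_{\rm eff}A^\top)+O(1/\rho)$.

At finite $\rho$ the best instrument is different. For example, let $\gamma=0$ and $d=k=1$, with $s'$ independent of $(s,r)$. The first-order condition gives $W\propto\operatorname{sign}(D)(|D|-c\sigma)_+/v$, where $\rho c=\mathbb E[\sigma(|D|-c\sigma)_+/v]$. States of low sensitivity then receive no rollouts.

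## 3 Methodology

### 3.1 Querying only successor states

With $F=f+W\,V(\cdot;\theta^*)$, direct expansion gives
$$W(s)\delta^*+f(s')-f(s)=W(s)r-w\,V(s';\theta^*)+F(s')-F(s).\tag{3}$$
The simulator appears once on the right, with weight $w$. We optimize over step functions $W$ and $F$.

Use the finest partition among $\mathcal P_1,\dots,\mathcal P_T$ that has $J\le\log T$ cells. Let $\phi(s)\in\{0,1\}^J$ indicate the cell of $s$, and write $W=\mathbf W\phi$. A *stratum* $x$ is a pair of cells for $(s,s')$. It has probability $Q_x$, and $w$ takes a constant value $w_x$ on it. Define
$$\Psi(\theta)=\mathbb E\big[\phi(s)r-\{\phi(s')-\gamma\phi(s)\}V(s';\theta)\big].$$
By (1), $\Psi(\theta)=\mathbb E[\phi\,(I-\gamma P)\{V(\cdot;\theta^*)-V(\cdot;\theta)\}]$. Hence $\Gamma:=-\nabla\Psi(\theta^*)=\mathbb E[\phi D^\top]$.

A *batch at $\theta$* uses $\lceil T^{4/5}\rceil$ fresh transitions. For each of them it makes two queries $Y,Y'$ at $(s',\theta)$. Replacing $V(s';\theta)$ by $Y$ and averaging gives an unbiased estimate $\hat\Psi(\theta)$.

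At a pilot value $\tilde\theta$, let $X$ be the right side of (3) with $\tilde\theta$ in place of $\theta^*$. Put $\tau_x^2=\operatorname{Var}(Y\mid x)$, $\lambda_x=Q_x\tau_x$ and
$$\mathcal C(W,F)=\mathbb E|X|^2+\rho^{-1}\Big(\sum_x\lambda_x|w_x|\Big)^2 .$$
One batch at $\tilde\theta$ gives a convex estimate $\hat{\mathcal C}$, as follows.

- The first term depends on the matrices $\mathbb E[\mathbf 1_xzz^\top]$, where $z=(1,r,V(s';\tilde\theta))^\top$. Estimate them by averages, using $Y$ for $V$ and $YY'$ for $V^2$, and project onto the positive semidefinite cone.
- Estimate $\lambda_x^2=Q_x\mathbb E[\mathbf 1_xY^2]-\mathbb E[\mathbf 1_xY]^2$ by plug-in. Let $\hat\lambda_x$ be the square root of its positive part, plus $T^{-1/6}$.

### 3.2 Total-variation TD calibration

**Algorithm 1.**

1. *Localize.* Start from any $\tilde\theta\in\Theta$ and $R=\operatorname{diam}\Theta$. While $R>T^{-1/3}$, run a batch at each point of a maximal $(R/\log T)$-separated subset of $\{\theta\in\Theta:|\theta-\tilde\theta|\le R\}$. Move $\tilde\theta$ to the point that minimizes $\|\hat\Psi\|_1$, and halve $R$.
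2. *Estimate the program.* Run batches at $\tilde\theta$ and at $\tilde\theta+T^{-1/5}e_l$ for $l\le d$. Form $\hat{\mathcal C}$, and form $\hat\Gamma$ from forward differences of $-\hat\Psi$.
3. *Choose the instrument.* Minimize $\hat{\mathcal C}(W,F)$ subject to $\mathbf W\hat\Gamma=A$ and $\|W\|_\infty,\|F\|_\infty\le\log T$. Call the minimum $\hat{\mathcal V}$.
4. *Allocate rollouts.* Suppose $T_1$ transitions and $C_1+J^2$ queries remain. Let $\hat Q_x$ be the frequency of stratum $x$ among these transitions. Set $C_x=\lceil C_1\pi_x\rceil$, where $\pi_x\propto\hat\lambda_x|w_x|$ and $\sum_x\pi_x=1$. In each nonempty stratum, draw $C_x$ transitions uniformly with replacement and query their successors at $\tilde\theta$. Let $\bar Y_x$ be the mean answer.
5. *Update once.* Return the projection $\hat\psi$ onto $A\Theta$ of
$$A\tilde\theta+\frac1{T_1}\sum_i\{W(s_i)r_i+F(s_i')-F(s_i)\}-\sum_x\hat Q_xw_x\bar Y_x .$$

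Terms with $\hat Q_xw_x=0$ are omitted. If a step is infeasible, the algorithm returns $A\tilde\theta$. Steps 1 and 2 use $O(T^{4/5}\log^{d+1}T)$ transitions and queries.

## 4 Theoretical Analysis

Fix a model $M_0=(Q_0,V_0)$ with parameter $\theta_0^*$, and evaluate the constants (2) at $M_0$. Let $\mathcal N_\kappa$ be the set of models that satisfy Assumptions 1–3 with the same $\Theta$ and the same query noise, and for which
$$\Big|\frac{dQ}{dQ_0}-1\Big|\le\kappa,\qquad|\theta^*-\theta_0^*|\le\kappa,\qquad\max_{0\le j\le2}\ \sup_{s,\theta}|\nabla_\theta^j(V-V_0)|\le\kappa .$$
These neighborhoods stay fixed as $T$ grows.

### 4.1 Risk and inference

**Theorem 1 (Attainment without smoothness).** Under Assumptions 1–3, Algorithm 1 satisfies
$$\lim_{\kappa\downarrow0}\ \limsup_{T\to\infty}\ \sup_{M\in\mathcal N_\kappa}T\,\mathbb E_M|\hat\psi-\psi|^2\le\mathcal V_1 .$$
If $k=1$, then under $M_0$ we have $\hat{\mathcal V}\to\mathcal V_1$ in probability and $\sqrt T(\hat\psi-\psi)\Rightarrow N(0,\mathcal V_1)$.

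The algorithm does not know $M_0$ or $\sigma$. For a scalar target, the Wald interval with standard error $(\hat{\mathcal V}/T)^{1/2}$ is asymptotically valid and needs no bootstrap paths.

### 4.2 Minimax risk across smoothness regimes

Let $C^\beta$ denote the Hölder space of order $\beta$. For $\beta=0$ this is the space of continuous functions with the supremum norm.

**Assumption 4.** The state space is $[0,1]^p$ with dyadic partitions, and $0\le\alpha\le\beta$. Under $Q_0$, the pair $(s,s')$ has a positive density $q_0\in C^\beta$, and $\operatorname{Var}(r\mid s,s')$ is bounded away from zero. Moreover $\sup_\theta\|V_0(\cdot;\theta)\|_{C^\alpha}<\infty$, $\sigma$ is continuous, and $\xi$ is Gaussian.

Let $\mathcal N_\kappa^{\alpha,\beta}$ consist of the models in $\mathcal N_\kappa$ with $\|q-q_0\|_{C^\beta}\le\kappa$ and $\sup_\theta\|(V-V_0)(\cdot;\theta)\|_{C^\alpha}\le\kappa$. Define
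$$\underline{\mathcal R}=\lim_{\kappa\downarrow0}\ \liminf_{T\to\infty}\ \inf_{\text{procedures}}\ \sup_{M\in\mathcal N_\kappa^{\alpha,\beta}}T\,\mathbb E_M|\hat\psi-\psi|^2,$$
and define $\overline{\mathcal R}$ in the same way with $\limsup$. The procedures in the infimum may depend on $M_0$, $\alpha$ and $\beta$.

**Theorem 2 (Local minimax constant).** Suppose Assumptions 1–4 hold.

1. If $\alpha+\beta>p/2$, then $\underline{\mathcal R}=\overline{\mathcal R}=\mathcal V_\infty$.
2. If $2\alpha+\beta<p/2$, then $\underline{\mathcal R}=\overline{\mathcal R}=\mathcal V_1$, and Algorithm 1 attains this value.
3. More generally, suppose $\alpha+\beta<p/2$, and let $m$ be the least positive integer with $m(p/2-\alpha-\beta)>\alpha$. Then $\mathcal V_m\le\underline{\mathcal R}\le\overline{\mathcal R}\le\mathcal V_1$. In particular, $\underline{\mathcal R}>\mathcal V_\infty$ whenever $\mathcal V_1>\mathcal V_\infty$.

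For $\alpha=0$, the constant is $\mathcal V_1$ when $\beta<p/2$ and $\mathcal V_\infty$ when $\beta>p/2$. For $\alpha=\beta=1$, it is $\mathcal V_\infty$ when $p\le3$ and $\mathcal V_1$ when $p\ge7$.

**Remark 2 (Why the classical bound fails).** The lower bound $\mathcal V_\infty$ comes from a regular parametric submodel, which shifts the simulator by $T^{-1/2}$ times a fixed function of the state.

With little smoothness, the simulator can also carry a fine random field of amplitude $a$. The dynamics can favor its high or low values with strength $b$, in a direction that depends on the predecessor. If $ab=T^{-1/2}$, the simulator at an observed successor is in effect shifted by $T^{-1/2}$ times a function of the *pair* $(s,s')$. Bounded functions of the pair are dual to $\mathbb E|w|$, while bounded functions of the state are dual to $\mathbb E|h|$.

The integer $m$ appears because an adaptive design can concentrate its queries on the rare locations where several observed states nearly coincide.

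### 4.3 Design trade-offs over long horizons

Let $\sigma$ be constant. When rollouts are the scarce resource, the relevant constant is
$$\mathcal K_m=\lim_{\rho\downarrow0}\rho\mathcal V_m=\inf\{\Lambda_m(W)^2:\mathbb E[WD^\top]=A\}.$$
The usual TD residual queries $s$ and $s'$ separately, with weights $-W(s)$ and $\gamma W(s)$. Under Neyman allocation its cost is $\Lambda_0(W)=(1+\gamma)\sigma\mathbb E|W|$. Define $\mathcal K_0$ from $\Lambda_0$ in the same way, so that this benchmark also uses its best instrument.

**Proposition 2 (Dependence on the horizon).** In every model,
$$\mathcal K_\infty=\sigma^2\inf\{(\mathbb E|h|)^2:\mathbb E[h\dot V^\top]=A\},\qquad\mathcal K_1\le\frac{\sigma^2\operatorname{tr}(A\Sigma_\nabla^{-1}A^\top)}{1-\gamma^2}.$$
Now let $s$ be uniform on the circle, and let $s'=s+\Delta \pmod{2\pi}$ with $\Delta\sim N(0,2\log(1/\gamma))$. Take $V(s;\theta)=\theta\cos s$ and $A=1$, and let the rewards be independent random signs. As $\gamma\uparrow1$, the constants are as follows.

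| Design | Weight on the simulator | Constant divided by $\sigma^2$ |
|---|---|---|
| Separate queries, $\mathcal K_0$ | $-W(s)$ and $\gamma W(s)$ | $(1-\gamma)^{-2}$ |
| Algorithm 1, $\mathcal K_1$ | $w$ | between $\frac{1+o(1)}{\pi(1-\gamma)}$ and $\frac{1+o(1)}{1-\gamma}$ |
| Smooth regime, $\mathcal K_\infty$ | $h$ | $1$ |

The constant $\mathcal K_\infty$ is Elfving's criterion, and it involves neither $\gamma$ nor $P$. After rescaling the circle to $[0,1]$, the example satisfies Assumption 4 for all $\alpha\le\beta$. It extends to any $p$ by adding coordinates that are redrawn uniformly at each step. The ratio between the constants in parts 1 and 2 of Theorem 2 is therefore unbounded.

## 5 Discussion

For a correctly specified simulator, the losses from a suboptimal instrument and from random directions can be removed. What remains is the price of simulation noise, given by (2). With little smoothness in the state, that price is the discounted total variation of the instrument.

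Some cases are not settled. In the strip $p/2-2\alpha\le\beta\le p/2-\alpha$, which reduces to one point when $\alpha=0$, we have bounds but no exact constant. We do not treat $\alpha>\beta$. The lower bounds use Gaussian query noise and non-degenerate rewards. Compared with Zeng et al. (2026), we drop global stability but require a compact parameter set and bounded derivatives, and our algorithm runs in stages rather than as an online recursion. Misspecified simulators and sampling along a single trajectory need a separate analysis.

## Appendix

The notation $\tilde O$ hides powers of $\log T$. In the upper bounds, all estimates are uniform over $\mathcal N_\kappa$ for small $\kappa$. We write $o_\kappa(1)$ for a term that vanishes as $T\to\infty$ and then $\kappa\downarrow0$.

### A. Proofs of Propositions 1 and 2

*Proposition 1.* By (1), the constraint in (2) reads $\mathbb E[h\dot V^\top]=A$. It is met by $h=A\Sigma_\nabla^{-1}\dot V$, and it forces $\Lambda_\infty(W)$ to exceed a positive constant. Jensen's inequality gives $\Lambda_\infty\le\Lambda_m\le\Lambda_1$. Squaring $\Lambda_m=\Lambda_\infty+(\Lambda_1-\Lambda_\infty)/m$ gives
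$$\Lambda_m^2\ge(1-m^{-2})\Lambda_\infty^2+m^{-2}\Lambda_1^2.$$
Taking infima proves the claims. ∎

*Proposition 2.* The formula for $\mathcal K_\infty$ holds because $W\mapsto h$ is a bijection. For the bound on $\mathcal K_1$, note that
$$\mathbb E|w|^2=2\,\mathbb E[W^\top h]-(1-\gamma^2)\,\mathbb E|W|^2\le\frac{\mathbb E|h|^2}{1-\gamma^2},$$
and take $h=A\Sigma_\nabla^{-1}\dot V$.

In the example $P\cos=\gamma\cos$, so the constraint is $\mathbb E[W\cos]=(1-\gamma^2)^{-1}$. Since $\sup|\cos|=1$, the values of $\mathcal K_0$ and $\mathcal K_\infty$ follow. The upper bound on $\mathcal K_1$ follows from $\Sigma_\nabla=1/2$.

For the lower bound, put $G=-\operatorname{sign}(\Delta)\sin(s+\Delta/2)$ and $\varsigma=\mathbb E\sin(|\Delta|/2)$. Then $\mathbb E[G\mid s]=-\varsigma\cos s$ and $\mathbb E[G\mid s']=\varsigma\cos s'$. Hence
$$\mathbb E|w|\ge\mathbb E[wG]=(1+\gamma)\varsigma\,\mathbb E[W\cos]=\frac{\varsigma}{1-\gamma}.$$
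Finally, $\varsigma^2\sim(1-\gamma)/\pi$. ∎

### B. Proof of Theorem 1

**Lemma 1.** There are $\ell_0$ and $c,\kappa_0>0$ such that, for every model in $\mathcal N_{\kappa_0}$ and every partition $\mathcal P_\ell$ with $\ell\ge\ell_0$,
$$c|\theta-\theta^*|\le\|\Psi(\theta)\|_1\le c^{-1}|\theta-\theta^*|\quad(\theta\in\Theta),\qquad\|\Gamma z\|_1\ge c|z|\quad(z\in\mathbb R^d).$$

*Proof.* The first two derivatives of $\Psi$ are bounded in $\ell_1$ norm, uniformly in the partition. Passing from $M_0$ to $M\in\mathcal N_\kappa$ changes $\Psi$ and $\Gamma$ by $O(\kappa)$ in that norm.

Under $M_0$, martingale convergence shows that as $\ell\to\infty$,
$$\|\Gamma z\|_1\uparrow\mathbb E|D^\top z|,\qquad\|\Psi(\theta)\|_1\uparrow\mathbb E\big|(I-\gamma P)\{V_0(\cdot;\theta_0^*)-V_0(\cdot;\theta)\}\big| .$$
The limits are positive for $z\ne0$ and $\theta\ne\theta_0^*$. Compactness of the unit sphere gives the bound on $\Gamma$ at a finite level, and it persists for small $\kappa$.

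Taylor's theorem then gives the lower bound on $\Psi$ in a ball of fixed radius $r_0$ around $\theta^*$. Compactness of $\{\theta\in\Theta:|\theta-\theta_0^*|\ge r_0/2\}$ gives it elsewhere, after increasing $\ell_0$ and decreasing $\kappa_0$. ∎

The proof uses identifiability only at $M_0$. It therefore shows that nearby correctly specified models are identifiable automatically.

The lemma also shows that a defect in the constraint $\mathbf W\Gamma=A$ can be removed by adding a $\mathcal P_{\ell_0}$-step function of the same order as the defect. The same holds for $\hat\Gamma$ once it is close to $\Gamma$. We call this *correcting* $W$.

*Step 1: the pilot.* By Bernstein's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which every batch average is within $\tilde O(T^{-2/5})$ of its conditional mean. The loss is bounded, so $\mathcal E^c$ contributes $o(1/T)$ to the risk. We condition on a pilot outcome in $\mathcal E$.

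Suppose $|\tilde\theta-\theta^*|\le R$ at the start of a round. Some grid point is within $R/\log T$ of $\theta^*$. By Lemma 1, the new error is
$$O(R/\log T)+\tilde O(T^{-2/5})\le R/2.$$
Thus at termination $|\tilde\theta-\theta^*|\le T^{-1/3}$. The batches at the final $\tilde\theta$ then give
$$\hat\Gamma-\Gamma=\tilde O(T^{-1/5}),\qquad\tfrac12T^{-1/6}\le\hat\lambda_x-\lambda_x\le2T^{-1/6},\qquad\sup|\hat{\mathcal C}-\mathcal C|=o(1),\tag{4}$$
where the supremum is over $\|W\|_\infty,\|F\|_\infty\le\log T$.

*Step 2: the conditional risk.* Feasibility of the program is shown in Step 3. Since $\mathbb EX=\mathbf W\Psi(\tilde\theta)$, the error before projection is $E_0+E_1+E_2$, where
$$E_0=A(\tilde\theta-\theta^*)+\mathbf W\Psi(\tilde\theta),\qquad E_1=\frac1{T_1}\sum_i\{X(Z_i)-\mathbb EX\},$$
$$E_2=-\sum_x\hat Q_xw_x\{\bar Y_x-\mathbb E[\bar Y_x\mid Z_1,\dots,Z_T]\}.$$
Because $A=\mathbf W\hat\Gamma$,
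$$E_0=\mathbf W(\hat\Gamma-\Gamma)(\tilde\theta-\theta^*)+\tilde O(T^{-2/3})=\tilde O(T^{-8/15}).\tag{5}$$
The terms $E_1$ and $E_2$ are centered and orthogonal, and $T\,\mathbb E|E_1|^2=\mathbb E|X|^2+o(1)$.

Given the transitions, let $\hat\tau_x^2$ be the variance of one answer in stratum $x$. Then
$$\mathbb E[|E_2|^2\mid Z_1,\dots,Z_T]=\sum_x\hat Q_x^2\hat\tau_x^2|w_x|^2/C_x.\tag{6}$$
The law of total variance gives $\mathbb E[\hat\tau_x^2\mid\hat Q_x]\le\tau_x^2$. Together with (4), this yields
$$\mathbb E[\hat Q_x^2\hat\tau_x^2]\le(Q_x^2+T_1^{-1})\tau_x^2\le\hat\lambda_x^2.$$
Hence $\mathbb E|E_2|^2\le\hat\Lambda^2/C_1$, where $\hat\Lambda=\sum_x\hat\lambda_x|w_x|$. So $T$ times the conditional risk is at most $\hat{\mathcal V}+o(1)$.

*Step 3: the value of the program.* Fix $\iota>0$. By (3), the criterion defining $\mathcal V_1$ is continuous in $(W,F)\in L_2\times L_2$. Approximation and correction therefore give $\mathcal P_\ell$-step functions $W,F$ that are feasible at $M_0$ and have value at most $\mathcal V_1+\iota$.

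Under $(M_0,\theta_0^*)$, the variance of a query given its level-$\ell$ stratum converges boundedly to $\sigma^2(s')$ as $\ell\to\infty$. So we can enlarge $\ell$ until $\mathcal C(W,F)$, computed with level-$\ell$ strata, is at most $\mathcal V_1+2\iota$.

Passing to $(M,\tilde\theta)$ and correcting $W$ so that $\mathbf W\hat\Gamma=A$ changes this value by $o_\kappa(1)$. Refining the strata can only decrease $\sum_x\lambda_x|w_x|$, by the law of total variance and Jensen's inequality. The corrected pair is feasible in the algorithm for large $T$. Thus
$$\hat{\mathcal V}\le\mathcal V_1+2\iota+o_\kappa(1),$$
which proves the risk bound.

*Step 4: normality.* Work under $M_0$ with $k=1$. By (4), the selected instrument satisfies $\mathbb E[WD^\top]=A+\tilde O(T^{-1/5})$. Correcting it, and replacing $\tilde\theta$ by $\theta^*$ in $X$, changes the criterion by $o(1)$. Since $\tau_x\ge\mathbb E[\sigma(s')\mid x]$, we get $\hat{\mathcal V}\ge\mathcal V_1-o(1)$. Hence $\hat{\mathcal V}\to\mathcal V_1$. As in Proposition 1, $\hat\Lambda$ is bounded away from zero.

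With probability tending to one, $\hat Q_x=Q_x+\tilde O(T^{-1/2})$ and $\hat Q_x^2\hat\tau_x^2=\lambda_x^2+\tilde O(T^{-1/2})$ for all $x$. On this event, strata with $\pi_x\le T^{-1/8}$ contribute $o(1/T)$ to (6). On the other strata, $\hat Q_x\hat\tau_x/\hat\lambda_x\to1$ and $C_x/(C_1\pi_x)\to1$ uniformly. So $T$ times (6) equals $\hat\Lambda^2/\rho+o(1)$.

The independent summands of $\sqrt TE_1$ have sub-Gaussian norm $\tilde O(T^{-1/2})$. Given the transitions, the same holds for $\sqrt TE_2$. Expanding characteristic functions, first conditionally on the transitions, gives
$$\mathbb Ee^{iz\sqrt T(E_1+E_2)}=e^{-z^2\hat{\mathcal V}/2}+o(1).$$
The projection is inactive with probability tending to one, since $\theta^*$ is interior. ∎

### C. Upper bounds in Theorem 2

Theorem 1 gives $\overline{\mathcal R}\le\mathcal V_1$. Now let $\alpha+\beta>p/2$ and fix $\iota>0$. Choose dyadic step functions $W,f$ that are feasible at $M_0$, with value at most $\mathcal V_\infty+\iota$. Run Steps 1 and 2 of the algorithm, and correct $W$ so that $\mathbf W\hat\Gamma=A$. By (5), it suffices to estimate $\mathbf W\Psi(\tilde\theta)$, add $A\tilde\theta$ and project.

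Put $V_0^*=V_0(\cdot;\theta_0^*)$ and $e=V(\cdot;\tilde\theta)-V_0^*$. Then $\|e\|_\infty=o_\kappa(1)$ and $\|e\|_{C^\alpha}=O(1)$. Writing $\mu$ also for the marginal density, (1) gives
$$\mathbf W\Psi(\tilde\theta)=\mathbb E\big[W(s)\{r+\gamma V_0^*(s')-V_0^*(s)\}+f(s')-f(s)\big]-\int He,$$
where $H(y)=h(y)\mu(y)=W(y)\mu(y)-\gamma\int W(s)q(s,y)\,ds$. Estimate the expectation by its sample mean.

Let $\Pi$ be the orthogonal projection, in Lebesgue $L_2$, onto piecewise polynomials of degree at most $\lceil\beta\rceil$ on $K\asymp T/\log T$ dyadic cubes. Its kernel is $O(K)$ and vanishes across different cubes. Put
$$\hat H=\frac1{T_1}\sum_iw_i\,\Pi(s_i',\cdot).$$
Then $\mathbb E\hat H=\Pi H$ and $\mathbb E\|\hat H-\Pi H\|_2^2=O(K/T)$.

The function $H$ has bounded $C^\beta$ norm on each cube, and $\beta>0$. Hence $\mathbb E\|\hat H-H\|_2^2\to0$. The bias has the product form of Donald and Newey (1994):
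$$\int(H-\Pi H)e=\int(H-\Pi H)(e-\Pi e)=O(K^{-(\alpha+\beta)/p})=o(T^{-1/2}).$$
Also, $\int\hat He=T_1^{-1}\sum_iw_i(\Pi e)(s_i')$ has variance $o_\kappa(1)/T$.

Let $\hat\Lambda=\int\sigma|\hat H|$. Draw the remaining query states $y$ independently from the density $\sigma|\hat H|/\hat\Lambda$, query them at $\tilde\theta$, and average
$$\frac{\hat\Lambda\,\hat H(y)}{\sigma(y)|\hat H(y)|}\{Y-V_0^*(y)\}.$$
Use zero if $\hat H=0$. Given the transitions, this average has mean $\int\hat He$ and total variance at most $\hat\Lambda^2\{1+o_\kappa(1)\}/(\rho T)$. Since $\mathbb E\hat\Lambda^2=\Lambda_\infty(W)^2+o(1)$, the normalized risk is at most $\mathcal V_\infty+\iota+o_\kappa(1)$. ∎

### D. Lower bounds in Theorem 2

We drop the subscript $0$ from the central model. Put
$$\eta=\frac{r-\mathbb E[r\mid s,s']}{\operatorname{Var}(r\mid s,s')}.$$
This variable is bounded, with $\mathbb E[\eta\mid s,s']=0$ and $\mathbb E[\eta\delta^*\mid s,s']=1$.

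#### D.1 The dual problem

**Lemma 2.** Fix $m\le\infty$ and $\iota>0$. There exist $U\in\mathbb R^{d\times k}$, $B\ge0$, a bounded $\mathbb R^k$-valued function $S(Z)$, and smooth $\mathbb R^k$-valued functions $G_1(s')$ and $G_2(s,s')$ with the following properties. Write
$$\zeta=\{G_2(s,s')-G_1(s')\}/m,\qquad\bar\zeta(y)=\mathbb E[\zeta\mid s'=y],\qquad S_0=\mathbb E[S\mid s,s'].$$

1. We have $\operatorname{tr}(AU)=\mathcal V_m^{1/2}$ and $\mathbb E|S|^2+\rho B^2\le1+\iota$. Both $|G_1(s')|$ and $|G_2(s,s')|$ are at most $B\sigma(s')$.
2. The function $qS_0$ is smooth, integrates to zero and has equal marginals.
3. As functions of $s$,
$$\mathbb E[S\delta^*\mid s]=U^\top D+(I-\gamma P)G_1+\bar\zeta-\gamma\,\mathbb E[\zeta\mid s].\tag{7}$$

*Proof.* On triples $(g_0(Z),g_1(s'),g_2(s,s'))$ in $L_2\times L_1\times L_1$, define a norm by
$$\|g\|^2=\mathbb E|g_0|^2+\rho^{-1}\big(\mathbb E[\sigma(s')(|g_1|+|g_2|)]\big)^2 .$$
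The criterion in (2) is $\|\mathcal L(W,f)\|^2$, where
$$\mathcal L(W,f)=\big(W(s)\delta^*+f(s')-f(s),\ (1-1/m)h(s'),\ w/m\big).$$
Since $\mathcal L$ is linear, $\mathcal V_m^{1/2}$ is a seminorm in $A$. A supporting linear functional at $A$ gives $U$ with $\operatorname{tr}(AU)=\mathcal V_m^{1/2}$ and
$$\mathbb E[W^\top U^\top D]\le\|\mathcal L(W,f)\|\quad\text{for all }W,f.$$
The left side thus defines a functional of norm at most one on the range of $\mathcal L$. By the Hahn–Banach theorem there are $S\in L_2$ and $G_1,G_2\in L_\infty$ that satisfy property 1 with $\iota=0$, and for which
$$\mathbb E[W^\top U^\top D]=\mathbb E\big[S^\top\{W(s)\delta^*+f(s')-f(s)\}\big]-\mathbb E\big[\{G_1(s')+\zeta\}^\top w\big].$$
Centering $S$ preserves this identity. Taking $W=0$ shows that $qS_0$ has equal marginals, and taking $f=0$ gives (7).

It remains to regularize.

- Mollify $G_1$ and $G_2$. Since $\sigma$ is continuous and positive, $B$ increases by an arbitrarily small amount.
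- Approximate $qS_0$ in $L_2$ by a smooth $g$ with marginals $g^{(1)},g^{(2)}$. Replace $g$ by $g+(g^{(1)}-g^{(2)})(s')-\int g$, which restores property 2.
- Truncate $S-S_0$ and recenter it given $(s,s')$.

Now (7) holds up to a bounded function $c(s)$ of arbitrarily small $L_2$ norm. Adding $c(s)\eta$ to $S$ restores (7) and leaves $S_0$ unchanged. ∎

#### D.2 A reference experiment

Let $m$ be as in part 3 of the theorem. Since $\alpha\le\beta$, we can choose $\alpha'>\alpha$ and $\beta'>\max(\beta,\alpha')$ with $m(p/2-\alpha'-\beta')>\alpha'$. Divide $\mathcal S$ into $K\asymp T^{p/\{2(\alpha'+\beta')\}}$ equal cubes, and set
$$\varepsilon=T^{-1/2},\qquad a=K^{-\alpha'/p},\qquad b=\varepsilon/a\asymp K^{-\beta'/p}.$$
Each of the following tends to zero as a power of $T$:
$$aK^{\alpha/p},\qquad bK^{\beta/p},\qquad b/a,\qquad T/K,\qquad(T/K)^m/a^2.\tag{8}$$

Let $\chi_j$ be a smooth $[0,1]$-valued function supported inside cube $j$. Take it equal to one outside a boundary layer of relative width $1/\log T$, with derivatives of order $l$ of size $\tilde O(K^{l/p})$. Write $\chi=(\chi_j)_{j\le K}$. Draw $\omega\sim N(0,I_K)$ and define
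$$\Omega(y)=\omega^\top\chi(y),\qquad\mathbf u(Z)=b\{\chi(s')\zeta^\top+\chi(s)\bar\zeta(s)^\top\}\in\mathbb R^{K\times k},\qquad\bar{\mathbf u}=\mathbb E_Q\mathbf u .$$

Fix $R$, and let $t\in\mathbb R^k$ satisfy $|t|\le R$. In the *reference experiment*, $\omega$ is hidden. Given $(t,\omega)$, the simulator is
$$V_{t,\omega}(y;\theta)=V(y;\theta)+\varepsilon t^\top G_1(y)+a\Omega(y).$$
The transitions are i.i.d. with density $L=L_1L_2$ relative to $Q$, where
$$L_1=1+\varepsilon t^\top S_0+\omega^\top(\mathbf u-\bar{\mathbf u})t,\qquad L_2=1+\varepsilon t^\top\{S-S_0-\bar\zeta(s)\eta\}+a\Omega(s)\eta .$$
Here $L_1$ is a function of $(s,s')$ with mean one, and $L_2$ has conditional mean one given $(s,s')$.

These formulas apply on $\mathcal O=\{\max_j|\omega_j|<\log T\}$. To define $L$ everywhere, replace each $\omega_j$ in $L$ by a smooth truncation. We take it to be the identity on $[-\log T,\log T]$, bounded by $2\log T$, with two bounded derivatives. Then $L_1,L_2\to1$ uniformly. The probability of $\mathcal O^c$ decays faster than any power of $T$.

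The reference experiment satisfies stationarity and the Bellman equation only approximately. The next lemma repairs both.

**Lemma 3.** Fix $\kappa>0$. For large $T$, all $|t|\le R$ and all $\omega\in\mathcal O$, there is a model in $\mathcal N_\kappa^{\alpha,\beta}$ with simulator $V_{t,\omega}$, parameter $\theta_t=\theta^*+\varepsilon Ut$ and transition law $L'dQ$. Moreover,
$$\sup_{|t|\le R}\ \mathbb E_\omega\big[\mathbf 1_{\mathcal O}\,\mathbb E_Q(L'-L)^2\big]=o(1/T).$$

*Proof.* Call a term *negligible* if its mean square, in the sense of this display, is $o(\varepsilon^2)$. If $g$ is bounded and does not depend on $\omega$, then
$$\mathbb E_\omega\Big(\int\Omega(y)g(y)\,dy\Big)^2=\sum_j\Big(\int\chi_jg\Big)^2=O(1/K)=o(\varepsilon^2).\tag{9}$$

*Stationarity.* Put
$$A_1(s)=b\int\Omega(y)\,t^\top\zeta(s,y)\,q(s,y)\,dy,\qquad A_2(s')=b\int\Omega(y)\,t^\top\bar\zeta(y)\,q(y,s')\,dy,$$
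$$L_1'=1+\varepsilon t^\top S_0+\omega^\top\mathbf ut-\{A_1(s)+A_2(s')\}/q .$$
Both $A_1$ and $A_2$ integrate to $I_0=b\int\Omega\,t^\top\bar\zeta\,d\mu$. Both marginals of $q(L_1'-1-\varepsilon t^\top S_0)$ therefore equal $b\,\Omega\,t^\top\bar\zeta\,\mu-I_0$, which integrates to zero. So $qL_1'$ is a density with equal marginals.

Since $q$ and $\bar\zeta$ lie in $C^\beta$, we have $\|qL_1'-q\|_{C^\beta}=\tilde O(bK^{\beta/p})\to0$. By (9), $L_1'-L_1$ is negligible.

*Bellman equation.* Let $L_2'=1+\varepsilon t^\top(S-S_0)+c(s)\eta$ and $L'=L_1'L_2'$. The factor $L_2'$ does not affect the law of $(s,s')$. Put
$$\Delta=V_{t,\omega}(\cdot;\theta_t)-V(\cdot;\theta^*)=a\Omega+\varepsilon t^\top(U^\top\dot V+G_1)+O(\varepsilon^2).$$
The new residual is $\delta^*+\gamma\Delta(s')-\Delta(s)$. It has conditional mean zero under $L'dQ$ exactly when
$$c(s)=\Delta(s)-\frac{\mathbb E\big[L_1'\{1+\varepsilon t^\top(S-S_0)\}\delta^*\mid s\big]+\gamma\,\mathbb E[L_1'\Delta(s')\mid s]}{\mathbb E[L_1'\mid s]} .$$
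We take this as the definition of $c$. The denominator is $1+\tilde O(b)$, and $\|c\|_\infty=\tilde O(a)$.

By $\mathbb E[\delta^*\mid s]=0$ and (9), the first expectation in the numerator is $\varepsilon t^\top\mathbb E[S\delta^*\mid s]$ up to a negligible term. Up to a negligible term, the second is
$$\varepsilon t^\top P(U^\top\dot V+G_1)+ab\,t^\top\mathbb E[\Omega(s')^2\zeta\mid s].$$
Now $\mathbb E[\Omega(s')^2\zeta\mid s]=\sum_j\omega_j^2\,\mathbb E[\chi_j(s')^2\zeta\mid s]$. Over $\omega$, this has mean $\mathbb E[\zeta\mid s]+O(1/\log T)$ and variance $O(1/K)$. Since $ab=\varepsilon$, equation (7) gives
$$c(s)=a\Omega(s)-\varepsilon t^\top\bar\zeta(s)+\text{a negligible term}.$$
Thus $L_2'-L_2$ is negligible, and so is $L'-L$.

Finally, $L'\to1$ uniformly. The difference $V_{t,\omega}-V$ does not depend on $\theta$, and its $C^\alpha$ norm is $\tilde O(aK^{\alpha/p})\to0$. Identifiability follows from the remark after Lemma 1. ∎

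#### D.3 Information under an arbitrary design

**Lemma 4.** Let $I(t)$ be the Fisher information of the observed data in the reference experiment. Uniformly over procedures and over $|t|\le R$,
$$\operatorname{tr}I(t)\le\mathbb E|S|^2+\rho B^2+o(1).$$

*Proof.* Fix $l\le k$. Write $\partial=\partial/\partial t_l$ and $\nabla=\nabla_\omega$, and let $u$ and $\bar u$ be the $l$-th columns of $\mathbf u$ and $\bar{\mathbf u}$.

The joint density of $\omega$ and the data is $\mathsf p=\mathsf p_{\rm tr}\mathsf p_{\rm qu}$. Here $\mathsf p_{\rm tr}\propto e^{-|\omega|^2/2}\prod_iL(Z_i)$, and $\mathsf p_{\rm qu}$ is the product of the Gaussian densities of the answers. The design contributes only factors free of $(t,\omega)$.

Let $v\in\mathbb R^K$ be a bounded smooth vector field in $\omega$, with bounded derivatives, that may depend on the transitions. Since $\int\operatorname{div}(v\mathsf p)\,d\omega=0$, the observed score is the conditional expectation, given the data, of
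$$\Xi=(\partial+v^\top\nabla)\log\mathsf p+\operatorname{div}v .$$
Hence $I_{ll}(t)\le\mathbb E\,\Xi^2$.

Let $N_j$ count the observed states $s_i,s_i'$ that fall in cube $j$. Write $\mathbb E_{t,\omega}$ for expectation under $L\,dQ$. We choose
$$v=\sum_iu_i^\circ-v^\flat,\qquad u_i^\circ=u(Z_i)-\mathbb E_{t,\omega}u,\qquad v_j^\flat=\mathbf 1\{N_j>m\}\sum_iu(Z_i)_j .$$

*Query terms.* If the $n$-th query is made at state $y_n$, the factor $\mathsf p_{\rm qu}$ contributes
$$\sum_n\{\varepsilon G_{1,l}(y_n)+a\chi(y_n)^\top v\}\,\xi_n/\sigma(y_n)$$
to $\Xi$. Given $\omega$ and the transitions, this is a martingale. It is therefore orthogonal to the rest of $\Xi$.

Fix $y$ in cube $j$, and collect the expression in braces into a vector indexed by $l$. The centering in $u_i^\circ$ contributes $O(aTb/K)=o(\varepsilon)$. If $N_j>m$, what remains is $\varepsilon G_1(y)$. Otherwise it is
$$\varepsilon\Big[G_1(y)+\sum_{z}\frac{\chi_j(y)\chi_j(z)}m\{G_z-G_1(z)\}\Big],$$
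where $z$ ranges over the at most $m$ observed states in the cube. Here $G_z=G_2(s_i,s_i')$ if $z=s_i'$, and $G_z=\mathbb E[G_2\mid s'=z]$ if $z=s_i$. In both cases $|G_z|\le B\sigma(z)$.

The weights sum to at most one, and $G_1$ and $\sigma$ are uniformly continuous. Up to $o(1)$, the bracket is thus a convex combination of vectors of norm at most $B\sigma(y)$. Summed over $l$, the query terms contribute at most
$$\rho T\varepsilon^2\{B+o(1)\}^2=\rho B^2+o(1).$$

*Transition terms.* The rest of $\Xi$ equals
$$\sum_id_i+\sum_{i\ne i'}u_i^{\circ\top}\nabla\log L(Z_{i'})-v^{\flat\top}\nabla\log\mathsf p_{\rm tr},\tag{10}$$
where
$$d_i=\partial\log L(Z_i)+u_i^{\circ\top}\{\nabla\log L(Z_i)-\omega\}-\operatorname{div}\mathbb E_{t,\omega}u .$$
These terms, and the Hessian used below, are bounded by a power of $T$ times $1+|\omega|$. So $\mathcal O^c$ contributes $o(1)$ to each expectation below, and we compute on $\mathcal O$. There
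$$\nabla\log L=\frac{(\mathbf u-\bar{\mathbf u})t}{L_1}+\frac{a\eta\chi(s)}{L_2}.$$
Its coordinates are $O(a)$ at the cubes containing $s$ and $s'$, and $O(b/K)$ elsewhere. The corresponding coordinates of $u^\circ$ are $O(b)$ and $O(b/K)$.

*First term of (10).* Given $\omega$, the $d_i$ are i.i.d. They are centered, because $\operatorname{div}\mathbb E_{t,\omega}u=\mathbb E_{t,\omega}[u^{\circ\top}\nabla\log L]$. Direct differentiation gives
$$\partial\log L=\varepsilon\{S_l-\bar\zeta_l(s)\eta\}+\omega^\top(u-\bar u)+\tilde O(b^2+\varepsilon a),$$
$$u^{\circ\top}\nabla\log L=\varepsilon\eta\{|\chi(s)|^2\bar\zeta_l(s)+\chi(s)^\top\chi(s')\zeta_l\}+\tilde O(b^2+\varepsilon a).$$
By (8), both remainders are $o(\varepsilon)$. With probability $1-o(1)$ we have $|\chi(s)|=1$ and $\chi(s)^\top\chi(s')=0$.

The terms $\omega^\top u$ and $\varepsilon\bar\zeta_l\eta$ therefore cancel in $d_i$. Up to a constant given $\omega$, what remains is $\varepsilon S_l(Z_i)$ plus a term that is $o(\varepsilon)$ in $L_2$. Hence
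$$\mathbb E\Big(\sum_id_i\Big)^2=\mathbb ES_l^2+o(1).$$

*Second term of (10).* Given $\omega$, both factors are centered, so this is a degenerate $U$-statistic. Its kernel is $O(\varepsilon)$ when the two transitions visit a common cube, which has probability $O(1/K)$. Otherwise the kernel is $O(\varepsilon/K)$. Its second moment is therefore $O(T^2\varepsilon^2/K)=O(T/K)=o(1)$.

*Third term of (10).* The vector $v^\flat$ is a function of the transitions alone. Integration by parts in $\omega$ gives
$$\mathbb E\big(v^{\flat\top}\nabla\log\mathsf p_{\rm tr}\big)^2=-\mathbb E\big[v^{\flat\top}(\nabla^2\log\mathsf p_{\rm tr})v^\flat\big].$$
On $\mathcal O$, both $L_1$ and $L_2$ are affine in $\omega$. The negative of the quadratic form there is
$$|v^\flat|^2+\sum_i\sum_{n=1}^2\Big(\frac{v^{\flat\top}\nabla L_n(Z_i)}{L_n(Z_i)}\Big)^2\lesssim\sum_j(1+N_j)(v_j^\flat)^2\lesssim b^2\sum_jN_j^3\mathbf 1\{N_j>m\}.$$
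A transition places one state in cube $j$ with probability $O(1/K)$, and two with probability $O(1/K^2)$. Hence
$$\mathbb E(K/T)^{N_j}\le\{1+O(1/T)\}^T=O(1).$$
Since $N^3\mathbf 1\{N>m\}\lesssim(K/T)^{N-m-1}$, it follows that $\mathbb E[N_j^3\mathbf 1\{N_j>m\}]\lesssim(T/K)^{m+1}$. The third term thus has second moment at most
$$O\big(b^2K(T/K)^{m+1}\big)+o(1)=O\big((T/K)^m/a^2\big)+o(1)=o(1),$$
by (8). Summing over $l$ proves the lemma. ∎

#### D.4 Conclusion

Give $t$ a smooth prior density supported in $\{|t|\le R\}$, with total Fisher information $O(R^{-2})$. For any procedure, let $\hat z$ be the projection of $\sqrt T(\hat\psi-A\theta^*)$ onto $\{AUt:|t|\le R\}$. Projection does not increase the loss for estimating $AUt$, and it makes that loss bounded.

We use the multivariate van Trees inequality (Gill and Levit, 1995). Integration by parts shows that the inner product of $\hat z-AUt$ with the $t$-score of the joint law has mean $\operatorname{tr}(AU)$. The Cauchy–Schwarz inequality and Lemmas 2 and 4 then give, in the reference experiment,
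$$\mathbb E|\hat z-AUt|^2\ge\frac{\{\operatorname{tr}(AU)\}^2}{\mathbb E\operatorname{tr}I(t)+O(R^{-2})}\ge\frac{\mathcal V_m}{1+\iota+O(R^{-2})+o(1)} .$$

By Lemma 3, the squared Hellinger distance between $(L\,dQ)^{\otimes T}$ and $(L'dQ)^{\otimes T}$ has average $o(1)$ over $\omega\in\mathcal O$. The two experiments have the same simulator, so the queries do not increase this distance. Since the loss is bounded and $\mathbb P(\mathcal O^c)\to0$, the same lower bound holds, up to $o(1)$, for the worst-case risk over $\mathcal N_\kappa^{\alpha,\beta}$.

Let $T\to\infty$, then $R\to\infty$ and $\iota\downarrow0$. This gives $\underline{\mathcal R}\ge\mathcal V_m$. With Proposition 1 it proves part 3, and part 2 is the case $m=1$.

For part 1, apply Lemma 2 with $m=\infty$, so that $\zeta=0$. Use the same construction with $a=b=0$ and no hidden variable. Then $L_1'=L_1$, and (7) gives $c=O(\varepsilon^2)$, so Lemma 3 holds for all $\alpha$ and $\beta$. The transitions carry total information $\mathbb E|S|^2+o(1)$, and the queries carry at most $\rho B^2$. The preceding argument gives $\underline{\mathcal R}\ge\mathcal V_\infty$. ∎
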